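\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Sharp conditions for the convergence of\\ Wigner--Ville spectra in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bitter, Stelzer and Str\"oh showed that the Wigner--Ville spectrum of a continuous-time locally stationary process converges in mean square to the time-varying spectral density if the transfer functions converge locally and are bounded in the Sobolev space $H^1$. We keep their local convergence assumption and suppose that the transfer functions, viewed as $H^\alpha$-valued functions of time, are bounded in $p$-variation norm. We determine all triples $(\alpha,p,q)$ for which this implies convergence in $L^q$. For $q=2$ the exact condition is $\alpha>1/4$ and $\alpha+1/p>1/2$, and the earlier theorem is the case $\alpha=1$, $p=\infty$. Under a quantitative form of local convergence we find the optimal exponent in the rate. We also give a sharp version without smoothness in the frequency, which assumes uniform convergence and bounded $p$-variation in $L^2\cap L^{2q}$. The results are applied to time-varying state space processes and to a long memory model.
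\end{abstract}

\section{Introduction}\label{sec1}

The time-varying spectral density of a locally stationary process is defined through a representation of the process, and such representations are not unique. Dahlhaus \cite[Theorem 2.2]{D1996} resolved this difficulty by identifying the density as the mean square limit of the Wigner--Ville spectrum \cite{MF1985}, which depends on the covariances only. He worked in discrete time, with a transfer function that is H\"older continuous of order greater than $1/2$ in both time and frequency. There is a version for summable moving average coefficients of bounded variation \cite[Theorem 4.3]{D2012}, and the question has also been studied for functional time series \cite{vDE2018} and for quantile-based spectra \cite{BDHKV2018}.

Bitter, Stelzer and Str\"oh \cite{BSS} introduced L\'evy-driven locally stationary processes in continuous time and proved the corresponding limit theorem \cite[Theorem 5.2]{BSS}. Besides a local convergence condition, they assume that the transfer functions and their first derivatives in the frequency are uniformly bounded in $L^2$. Like the discrete-time assumptions above, this forces the spectral density to be bounded and continuous. It therefore excludes long memory, although locally stationary long memory models are well established in statistics (see e.g.\ \cite{PO2010,RvS2011}).

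In this paper we determine how much regularity is needed. Smoothness in the frequency is measured in the Sobolev space $H^\alpha$ and regularity in time by $p$-variation, where $p=\infty$ means boundedness only. Together with the local convergence condition of \cite{BSS}, a uniform bound of this type implies convergence of the Wigner--Ville spectrum in $L^q$ if and only if
\[
q>1,\qquad \alpha>\frac1{2q'},\qquad \alpha+\frac1p>\max\Big\{\frac12,\frac1{q'}\Big\}\qquad\text{and, if $q<2$,}\qquad \frac1p>\frac1q-\frac12 .
\]
Here $q'$ is the conjugate exponent of $q$. The theorem of \cite{BSS} is the point $(\alpha,p,q)=(1,\infty,2)$, and the threshold $\alpha=1/2$ for $p=\infty$, $q=2$ is the counterpart of the exponent in \cite{D1996}. For finite $p$, regularity in time substitutes for smoothness in the frequency. This gives access to unbounded spectral densities, including some that are not square integrable.

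The proofs approximate functions of finite $p$-variation by step functions and apply the inequality of Rubio de Francia \cite{RdF1985}. This combination is due to Coifman, Rubio de Francia and Semmes \cite{CRS1988}, who used it for Fourier multipliers (see \cite{ALV,DLV} for operator-valued versions). The Wigner--Ville spectrum is quadratic in the transfer function, and we obtain the exact exponents by decomposing its two factors separately, both in time and in the lag.

Section \ref{sec2} recalls the setting of \cite{BSS} and the analytic tools. Section \ref{sec3} contains the convergence theorem, a rate under a quantitative local condition, and a version in which $H^\alpha$ is replaced by $L^2\cap L^{2q}$ and local convergence by uniform convergence. In Section \ref{sec4} we show that all three results are sharp. Section \ref{sec5} treats time-varying state space processes and fractionally integrated CAR(1) processes.

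\section{Preliminaries}\label{sec2}

We write $\norm{\cdot}_q$ for the norm of $L^q=L^q(\R)$ and define $q'$ by $1/q+1/q'=1$. The Fourier transform $\F y(\mu)=\widehat y(\mu)=\int e^{-i\mu u}y(u)\,du$ is extended to tempered distributions. For $\alpha\ge0$, the space $L^2_\alpha$ has the norm $\norm{(1+|\cdot|)^\alpha y}_2$, and $H^\alpha=\F L^2_\alpha$ has the norm $\norm{\widehat y}_{H^\alpha}=\norm{y}_{L^2_\alpha}$. Intervals may be unbounded or degenerate. A step function with $n$ steps is constant on each member of a partition of $\R$ into at most $n$ intervals. The letters $C$ and $c$ denote positive constants which may change from line to line and never depend on $N$. All kernels are real and jointly measurable in time and lag.

\subsection{Locally stationary processes and their spectra}

Let $L$ be a two-sided L\'evy process with $E[L(1)]=0$ and $\Sigma_L=Var(L(1))\in(0,\infty)$.

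\begin{Definition}[{\cite[Definition 3.1]{BSS}}]
A sequence of processes
\[
Y_N(t)=\int_\R g_N^0(Nt,Nt-u)\,L(du),\qquad t\in\R,\ N\in\N,
\]
is locally stationary if the kernels $g_N(t):=g_N^0(Nt,\cdot)$ lie in $L^2$ and there is a continuous map $g:\R\to L^2$ with $g_N(t)\to g(t)$ in $L^2$ for every $t$. Its transfer functions are $A_N(t)=\F g_N(t)$ and $A(t)=\F g(t)$.
\end{Definition}

A kernel is causal if it vanishes at negative lags. As in \cite[Definition 5.1]{BSS}, the Wigner--Ville spectrum and the time-varying spectral density are
\[
f_N(t,\cdot)=\frac1{2\pi}\F\Big[s\mapsto Cov\big(Y_N(t+\tfrac s{2N}),Y_N(t-\tfrac s{2N})\big)\Big]\quad\text{and}\quad f(t,\cdot)=\frac{\Sigma_L}{2\pi}|A(t)|^2 .
\]
Under each of our sets of assumptions the covariance is bounded, so that $f_N(t,\cdot)$ is a tempered distribution. That it is a function will be part of the assertions.

\begin{Theorem}[{\cite[Theorem 5.2]{BSS}}]\label{thm:BSS}
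Let $Y_N$ be locally stationary with $A_N(t+\frac s{2N})\to A(t)$ in $L^2$ for all $s,t$. Suppose that $A_N(t)$ and $A(t)$ are differentiable in the frequency, and that they and their derivatives are bounded in $L^2$, uniformly in $N$ and $t$. Then $f_N(t,\cdot)\to f(t,\cdot)$ in $L^2$ for every $t$.
\end{Theorem}

For real $y,z\in L^2$ put $(y\star z)(s)=\int y(v+s)z(v)\,dv$. Then $|y\star z|\le\norm y_2\norm z_2$ and $\F(y\star z)=\widehat y\,\overline{\widehat z}$. For bounded paths $a,b:\R\to L^2$ and a fixed time $t$ we define
\[
D[a,b](s)=\big(a(s)\star b(s)\big)(s)\quad\text{and}\quad Q_N(a)=\F D\big[a(t+\tfrac{\cdot}{2N}),\,a(t-\tfrac{\cdot}{2N})\big].
\]
The map $D$ is bilinear. Reading $g(t)$ as a constant path, we obtain from the It\^o isometry
\begin{equation}\label{eq:rep}
f_N(t,\cdot)=\frac{\Sigma_L}{2\pi}\,Q_N(g_N)\quad\text{and}\quad f(t,\cdot)=\frac{\Sigma_L}{2\pi}\,\F D[g(t),g(t)].
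\end{equation}

\subsection{Functions of finite $p$-variation}

Let $X$ be a Banach space, $J$ an interval and $a:J\to X$. For $1\le p\le\infty$ set
\[
V_p(a)=\sup_{s_0<\dots<s_n}\Big(\sum_{k=1}^n\norm{a(s_k)-a(s_{k-1})}_X^p\Big)^{1/p},\qquad \norm a_{V^p(J;X)}=\sup_J\norm a_X+V_p(a),
\]
with the usual modification for $p=\infty$. Thus $V^\infty$ consists of all bounded paths. We omit $J$ if $J=\R$. A monotone change of variable does not increase the norm, and $\norm{\ind_Ja}_{V^p(X)}\le3\norm a_{V^p(J;X)}$. Since every increment is bounded by $2\sup\norm a_X$, we also have, for finite $p$,
\begin{equation}\label{eq:interp}
\norm a_{V^{\tilde p}(X)}\le3\,\norm a_{V^p(X)}^{p/\tilde p}\,\big(\sup\norm a_X\big)^{1-p/\tilde p},\qquad p\le\tilde p\le\infty.
\end{equation}
The following decomposition is standard (cf.\ \cite{CRS1988}).

\begin{Lemma}\label{lem:steps}
Let $p<\infty$ and $\norm a_{V^p(X)}\le1$. For each $k\ge0$ there is a partition of $\R$ into at most $2^{k+1}$ intervals on which $a$ oscillates by at most $2^{-k/p}$. Moreover, $a=\sum_{k\ge0}a_k$, where $a_k$ is a step function with $2^{k+1}$ steps, takes values in the linear span of $a(\R)$ and satisfies $\sup\norm{a_k}_X\le2^{1-k/p}$.
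\end{Lemma}

\begin{proof}
The function $\omega(s)=V_p(a|_{(-\infty,s]})^p$ is non-decreasing with values in $[0,1]$, and $\norm{a(s_2)-a(s_1)}_X^p\le\omega(s_2)-\omega(s_1)$ for $s_1<s_2$. Hence the sets $\{l2^{-k}\le\omega<(l+1)2^{-k}\}$, $0\le l\le2^k$, form a partition as required, and these partitions are nested. On each non-empty interval of the $k$-th partition let $\tilde a_k$ equal one of the values that $a$ takes there. Put $a_0=\tilde a_0$ and $a_k=\tilde a_k-\tilde a_{k-1}$.
\end{proof}

\subsection{Fourier projections}

For an interval $I$ define $P_I$ on $L^2$ by $P_I\widehat y=\F(\ind_Iy)$. By the theorem of M.~Riesz, $P_I$ extends to a bounded operator on $L^q$ for $1<q<\infty$, with a bound independent of $I$. Approximation by Schwartz functions shows that $P_IF=\F(\ind_I\F^{-1}F)$ for $F\in L^1\cap L^q$.

\begin{Theorem}[Rubio de Francia \cite{RdF1985}]
For $2\le r<\infty$ there is a constant $C_r$ such that $\norm{(\sum_k|P_{I_k}F|^2)^{1/2}}_r\le C_r\norm F_r$ for all $F\in L^r$ and all families of pairwise disjoint intervals $I_k$.
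\end{Theorem}

We use the dual form, which states that for pairwise disjoint intervals
\begin{equation}\label{eq:RdF}
\Big\|\sum_kP_{I_k}F_k\Big\|_q\le C_{q'}\Big\|\Big(\sum_k|F_k|^2\Big)^{1/2}\Big\|_q,\qquad1<q\le2.
\end{equation}

\section{Convergence of the Wigner--Ville spectrum}\label{sec3}

\subsection{Admissible exponents}

\begin{Definition}
A triple $(\alpha,p,q)\in[0,\infty)\times[1,\infty]\times[1,\infty]$ is called admissible if
\begin{enumerate}
\item[$(C1)$] $q>1$ and $\alpha>\frac1{2q'}$,
\item[$(C2)$] $\alpha+\frac1p>\max\{\frac12,\frac1{q'}\}$ and
\item[$(C3)$] $q\ge2$ or $\frac1p>\frac1q-\frac12$.
\end{enumerate}
\end{Definition}

\begin{Theorem}\label{thm:main}
Let $\alpha\ge0$ and $p,q\in[1,\infty]$. For a locally stationary sequence and a time $t\in\R$ consider the conditions
\begin{enumerate}[label={(\alph*)}]
\item $\norm{A_N(t+\frac s{2N})-A(t)}_2\to0$ as $N\to\infty$ for every $s\in\R$ and
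\item $\sup_N\norm{A_N}_{V^p(H^\alpha)}<\infty$.
\end{enumerate}
If $(\alpha,p,q)$ is admissible, then (a) and (b) imply that $f_N(t,\cdot)$ and $f(t,\cdot)$ belong to $L^q$ and
\[
\norm{f_N(t,\cdot)-f(t,\cdot)}_q\underset{N\to\infty}{\longrightarrow}0.
\]
If $(\alpha,p,q)$ is not admissible, there is a locally stationary sequence which satisfies (b), and (a) at every time, but for which $\liminf_N\norm{f_N(0,\cdot)-f(0,\cdot)}_q>0$. Its kernels can be chosen causal, compactly supported, continuous in time and convergent in $L^2$ uniformly in time.
\end{Theorem}

\begin{Remark}\label{rem:cases}
\begin{enumerate}[label={(\roman*)}]
\item An everywhere differentiable function with derivative in $L^2$ is locally absolutely continuous. The assumptions of Theorem \ref{thm:BSS} therefore imply (a) and (b) with $\alpha=1$ and $p=\infty$. They give convergence in $L^q$ for $2\le q<\infty$ and, in general, for no other $q$.
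\item Mean square convergence corresponds to $\alpha>\frac14$ and $\alpha+\frac1p>\frac12$. Uniform convergence in the frequency corresponds to $\alpha>\frac12$ and $\alpha+\frac1p>1$.
\item If $p\le2\min\{q,q'\}$, and in particular if $p\le2$, then $(C1)$ implies $(C2)$ and $(C3)$. Indeed, $\frac1{2q'}+\frac1{2\min\{q,q'\}}=\max\{\frac12,\frac1{q'}\}$, and $\frac1{2q}>\frac1q-\frac12$ for $q>1$.
\end{enumerate}
\end{Remark}

We prove the positive assertions in this section and defer all counterexamples to Section \ref{sec4}. The first lemma concerns step functions.

\begin{Lemma}\label{lem:stepbound}
Let $1<q<\infty$ and $\eps>0$. Let $a,b:\R\to L^2$ be step functions with $n$ and $m$ steps, all of whose values $y$ satisfy $\norm{\widehat y}_{2q}\le1$. Then, with $C$ depending only on $q$ and $\eps$,
\[
\norm{\F D[a,b]}_q\le\begin{cases}C(nm)^{1/2}&\text{if }q\le2,\\ C(nm)^{1/q'+\eps}&\text{if }q>2.\end{cases}
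\]
\end{Lemma}

\begin{proof}
Let $a=y_k$ on $I_k$ and $b=z_l$ on $J_l$. The $\nu=nm$ intervals $I_k\cap J_l$ are pairwise disjoint, and
\[
\F D[a,b]=\sum_{k,l}P_{I_k\cap J_l}\big(\widehat y_k\,\overline{\widehat z_l}\big).
\]
If $q\le2$ we apply \eqref{eq:RdF}. The square function factorizes, so H\"older's inequality and the triangle inequality in $L^q$ give
\[
\norm{\F D[a,b]}_q\le C\Big\|\sum_k|\widehat y_k|^2\Big\|_q^{1/2}\Big\|\sum_l|\widehat z_l|^2\Big\|_q^{1/2}\le C(nm)^{1/2}.
\]
If $q>2$, consider $T(F_{kl})=\sum_{k,l}P_{I_k\cap J_l}F_{kl}$ as an operator from $\ell^r(L^r)$ to $L^r$. Its norm is at most $1$ for $r=2$ by orthogonality, and at most $C_r\nu$ for $q<r<\infty$. By the Riesz--Thorin theorem its norm for the exponent $q$ is at most $C\nu^\tau$, where $\frac1q=\frac{1-\tau}2+\frac\tau r$. For large $r$ we have $\tau\le1-\frac2q+\eps$. Since the family $(\widehat y_k\overline{\widehat z_l})$ has norm at most $\nu^{1/q}$ in $\ell^q(L^q)$, the claim follows.
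\end{proof}

Next we decompose the kernels according to the size of the lag. Let $\pi_0$ be multiplication by $\ind_{\{|u|\le1\}}$ and, for $j\ge1$, let $\pi_j$ be multiplication by $\ind_{\{2^{j-1}<|u|\le2^j\}}$. Then
\begin{equation}\label{eq:pi}
\norm{\pi_ja}_{V^p(L^2)}\le C2^{-j\alpha}\norm a_{V^p(L^2_\alpha)}.
\end{equation}
The decay of the resulting terms is governed by
\begin{equation}\label{eq:delta}
\delta=\delta(\alpha,p,q)=\min\Big\{2\alpha-\frac1{q'},\ \ \alpha+\min\Big\{\frac12,\frac1p\Big\}-\max\Big\{\frac12,\frac1{q'}\Big\}\Big\}.
\end{equation}
This number is positive for admissible triples. For $p\ge2$ this is immediate, and for $p<2$ it follows from Remark \ref{rem:cases} (iii), applied with $p=2$.

\begin{Lemma}\label{lem:dyadic}
Let $\alpha>0$ and $q>1$, assume $(C3)$ and let $\delta_1<\delta$. There is a constant $C$ such that for all $a,b\in V^p(L^2_\alpha)$ and all $i,j\ge0$
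\[
\norm{\F D[\pi_ia,\pi_jb]}_q\le C\,2^{-\delta_1\max\{i,j\}}\norm a_{V^p(L^2_\alpha)}\norm b_{V^p(L^2_\alpha)}.
\]
\end{Lemma}

\begin{proof}
We may assume that $a$ and $b$ have norm one. Put $R=2^{\max\{i,j\}}$, $r=2^{\min\{i,j\}}$ and $\kappa=\max\{\frac1q-\frac12,0\}$.

If $p=\infty$, then $q\ge2$ and $\delta=\alpha-1/q'$. The function $D[\pi_ia,\pi_jb]$ vanishes outside $[-2R,2R]$ and is bounded by $CR^{-\alpha}$, so the Hausdorff--Young inequality gives the claim. From now on let $p<\infty$.

\emph{Step 1.} Let $\tilde a,\tilde b$ be step functions with $n$ and $m$ steps, whose values lie in the unit ball of $L^2$ and are supported in $[-2^i,2^i]$ and $[-2^j,2^j]$, respectively. Write $\nu=nm$ and $G=D[\tilde a,\tilde b]$. We claim that for $0\le\theta\le\min\{\frac12,\frac1{q'}\}$ and $\eps>0$
\begin{equation}\label{eq:block}
\norm{\widehat G}_q\le CR^{1/q'-\theta+\eps}\,r^\theta\,\nu^{\kappa+\theta+\eps},
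\end{equation}
where $C$ depends only on $q$ and $\eps$.

The function $G$ is bounded by $1$ and vanishes outside $[-2R,2R]$. On each interval of a partition with at most $\nu$ members it agrees with a function $y\star z$, and $\norm{y\star z}_2\le(2r)^{1/2}$ by Young's inequality. Therefore
\begin{equation}\label{eq:L2}
\norm G_2^2\le4\min\{R,r\nu\}.
\end{equation}
For $q\ge2$, the inequalities of Hausdorff--Young and H\"older yield
\[
\norm{\widehat G}_q\le C\norm G_{q'}\le CR^{1/q'-1/2}\min\{R,r\nu\}^{1/2}\le CR^{1/q'-\theta}(r\nu)^\theta,
\]
which implies \eqref{eq:block}.

For $q<2$, choose $q_0\in(1,q)$ and define $\tau$ by $\frac1q=\frac\tau{q_0}+\frac{1-\tau}2$. Every value $y$ of $\tilde a$ or $\tilde b$ satisfies $\norm{\widehat y}_{2q_0}\le C\norm y_{(2q_0)'}\le CR^{1/(2q_0')}$. Hence Lemma \ref{lem:stepbound} gives $\norm{\widehat G}_{q_0}\le CR^{1/q_0'}\nu^{1/2}$. Together with \eqref{eq:L2} this shows
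\[
\norm{\widehat G}_q\le\norm{\widehat G}_{q_0}^\tau\norm{\widehat G}_2^{1-\tau}\le CR^{1/q_0'}\nu^{\tau/2}\min\{R,r\nu\}^{(1-\tau)/2}.
\]
As $q_0\downarrow1$ we have $1/q_0'\downarrow0$ and $\tau/2\downarrow\kappa$. In particular $(1-\tau)/2\le\frac12-\kappa=\frac1{q'}$, so the last factor is at most $R^{1/q'-\theta}(r\nu)^\theta$. Taking $q_0$ close to $1$ proves \eqref{eq:block}.

\emph{Step 2.} Let $\theta_0=\min\{\alpha,\frac12,\frac1{q'},\frac1p-\kappa\}$, which is positive by our assumptions. The identities
\[
\kappa+\tfrac1{q'}=\max\{\tfrac12,\tfrac1{q'}\}\quad\text{and}\quad\min\{\tfrac12,\tfrac1{q'}\}-\tfrac1{q'}=\tfrac12-\max\{\tfrac12,\tfrac1{q'}\}
\]
show that $\delta=\alpha+\theta_0-1/q'$. Choose $\eps>0$ with $2\eps\le\theta_0$ and $3\eps\le\delta-\delta_1$, and set $\theta=\theta_0-2\eps$. Then $\theta\le\alpha$ and $\kappa+\theta+\eps\le\frac1p-\eps$.

By \eqref{eq:pi} and Lemma \ref{lem:steps} we can write $\pi_ia=\sum_ka_k$, where $a_k$ has $2^{k+1}$ steps and its values are supported in $[-2^i,2^i]$ and have $L^2$-norm at most $C2^{-i\alpha-k/p}$. We decompose $\pi_jb=\sum_lb_l$ in the same way. Then $D[\pi_ia,\pi_jb]=\sum_{k,l}D[a_k,b_l]$ uniformly, and hence in the sense of distributions. By \eqref{eq:block},
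\[
\sum_{k,l}\norm{\F D[a_k,b_l]}_q\le C(rR)^{-\alpha}R^{1/q'-\theta+\eps}r^\theta\sum_{k,l}2^{-\eps(k+l)}\le CR^{-\delta+3\eps}\le CR^{-\delta_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for admissible triples]
Put $a_N(s)=g_N(t+\frac s{2N})$, $b_N(s)=g_N(t-\frac s{2N})$ and $y=g(t)$. By (b), the paths $a_N$ and $b_N$ are bounded in $V^p(L^2_\alpha)$, and $y\in L^2_\alpha$ by Fatou's lemma. Since $\alpha>0$, the expansions
\[
D[a_N,b_N]=\sum_{i,j}D[\pi_ia_N,\pi_jb_N]\quad\text{and}\quad D[y,y]=\sum_{i,j}D[\pi_iy,\pi_jy]
\]
converge uniformly. Fix $\delta_1\in(0,\delta)$. By Lemma \ref{lem:dyadic}, the Fourier transforms of the terms with index $(i,j)$ have $L^q$-norm at most $C2^{-\delta_1\max\{i,j\}}$. This bound is summable and independent of $N$. In view of \eqref{eq:rep}, both spectra lie in $L^q$, and it suffices to show that $\norm{\widehat G_N}_q\to0$ for fixed $i,j$, where
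\begin{equation}\label{eq:GN}
G_N=D[\pi_ia_N,\pi_jb_N]-D[\pi_iy,\pi_jy]=D[\pi_i(a_N-y),\pi_jb_N]+D[\pi_iy,\pi_j(b_N-y)].
\end{equation}

The functions $G_N$ are uniformly bounded, vanish outside a fixed compact set and tend to zero pointwise by (a). So they tend to zero in $L^r$ for every finite $r$. For $q\ge2$ the Hausdorff--Young inequality finishes the proof. For $q<2$, pick $q_1\in(1,q)$ with $\frac1p>\frac1{q_1}-\frac12$. Lemma \ref{lem:dyadic}, applied with $q_1$, shows that $\widehat G_N$ is bounded in $L^{q_1}$. As it tends to zero in $L^2$, it does so in $L^q$ by H\"older's inequality.
\end{proof}

\subsection{Rates of convergence}

If (a) is made quantitative, the number $\delta$ from \eqref{eq:delta} also determines the speed of convergence.

\begin{Theorem}\label{thm:rate}
Let $(\alpha,p,q)$ be admissible, $\gamma>0$ and $t\in\R$. Suppose that a locally stationary sequence satisfies (b) and, for some constant $K$,
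\begin{enumerate}
\item[(a$'$)] $\norm{A_N-A(t)}_{V^p([t-h,t+h];H^\alpha)}\le Kh^\gamma$ for all $N\in\N$ and $h\in[\frac1N,1]$.
\end{enumerate}
Then $\norm{f_N(t,\cdot)-f(t,\cdot)}_q=O(N^{-\rho})$ for every $\rho>0$ with $\rho\le\gamma$ and $\rho<\delta$. Conversely, there is a sequence satisfying these assumptions for which the error is at least $cN^{-\min\{\gamma,\delta\}}$ for all large $N$.
\end{Theorem}

\begin{proof}[Proof of the upper bound]
Let $M=\max\{i,j\}$. Both terms on the right of \eqref{eq:GN} vanish for $|s|>2^{M+1}$. They are therefore unchanged if $a_N-y$ and $b_N-y$ are multiplied by $\ind_{\{|s|\le2^{M+1}\}}$. The truncated paths involve only times within distance $h=2^M/N$ of $t$. By (a$'$) if $h\le1$, and by (b) otherwise, their norms in $V^p(L^2_\alpha)$ are at most $C\min\{1,h\}^\gamma\le Ch^\rho$. Lemma \ref{lem:dyadic} with $\delta_1\in(\rho,\delta)$ now gives
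\[
\norm{f_N(t,\cdot)-f(t,\cdot)}_q\le C\sum_{M\ge0}(2M+1)\,2^{-\delta_1M}\,(2^M/N)^\rho\le CN^{-\rho}.\qedhere
\]
\end{proof}

\subsection{Transfer functions without smoothness in the frequency}

The spectral density $f(t,\cdot)$ belongs to $L^q$ if and only if $A(t)\in L^{2q}$. With enough regularity in time, and with uniform in place of local convergence, nothing more is needed in the frequency variable. We equip $X_q=L^2\cap L^{2q}$ with the sum of the two norms.

\begin{Theorem}\label{thm:rough}
Let $1<q<\infty$ and $1\le p\le\infty$. Suppose that a locally stationary sequence satisfies
\[
\sup_N\norm{A_N}_{V^p(X_q)}<\infty\quad\text{and}\quad\sup_{x\in\R}\norm{A_N(x)-A(x)}_{X_q}\underset{N\to\infty}{\longrightarrow}0.
\]
If $p<\min\{2,q'\}$, then $f_N(t,\cdot)\to f(t,\cdot)$ in $L^q$ for every $t$. If $p\ge\min\{2,q'\}$, the conclusion fails for some such sequence.
\end{Theorem}

\begin{proof}[Proof for $p<\min\{2,q'\}$]
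Let $X$ be the space of kernels $y$ with the norm $\norm{\widehat y}_{X_q}$, and fix $\tilde p\in(p,\min\{2,q'\})$. Since $1/\tilde p>\max\{\frac12,\frac1{q'}\}$, we can expand two paths by Lemma \ref{lem:steps} and sum the bounds of Lemma \ref{lem:stepbound}. This gives
\[
\norm{\F D[a,b]}_q\le C\norm a_{V^{\tilde p}(X)}\norm b_{V^{\tilde p}(X)}.
\]
Let $K=\sup_N\norm{g_N}_{V^p(X)}$. By bilinearity and \eqref{eq:interp}, any paths $a,b$ with norm at most $K$ in $V^p(X)$ satisfy
\begin{equation}\label{eq:equi}
\sup_N\norm{Q_N(a)-Q_N(b)}_q\le C\big(\sup\norm{a-b}_X\big)^{1-p/\tilde p}.
\end{equation}

The limit $g$ has norm at most $K$ in $V^p(X)$, and hence has one-sided limits in $X$. As it is continuous in $L^2$, it is continuous in $X$. Let $\eps>0$. By Lemma \ref{lem:steps} and continuity at $t$, there is a finite partition of $\R$ into intervals on which $g$ oscillates by at most $\eps$, and one of which is $[t-h,t+h]$ with $h>0$. Let $a$ be the step function obtained by evaluating $g$ at one point of each interval, where we use the point $t$ for $[t-h,t+h]$. Then $\norm a_{V^p(X)}\le K$, $\sup\norm{a-g}_X\le\eps$ and
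\[
Q_N(a)=P_{NI_0}|A(t)|^2+\sum_{k=1}^nP_{NI_k}F_k .
\]
Here $I_0=[-2h,2h]$, the intervals $I_1,\dots,I_n$ are disjoint from $I_0$, and neither they nor the functions $F_k\in L^q$ depend on $N$.

If $F\in\F C_c^\infty$, then $P_{NI_0}F=F$ and $P_{NI_k}F=0$ for $k\ge1$ and large $N$. Such $F$ are dense in $L^q$ and the projections are uniformly bounded, so $Q_N(a)\to|A(t)|^2$ in $L^q$. Now \eqref{eq:equi} gives $\limsup_N\norm{Q_N(g_N)-|A(t)|^2}_q\le C\eps^{1-p/\tilde p}$, and $\eps$ was arbitrary.
\end{proof}

\section{Sharpness of the conditions}\label{sec4}

Fix a non-negative $\phi\in C_c^\infty((0,1))$ with $\norm\phi_2=1$ and a non-zero $\chi\in C_c^\infty((1,2))$ with $0\le\chi\le1$. Our examples are perturbations of the stationary process with kernel $g(x)=\phi$. By translation it suffices to consider $t=0$, and we write $E_N=\norm{f_N(0,\cdot)-f(0,\cdot)}_q$. The first construction adds an echo whose delay grows with time. This allows us to prescribe the error in the covariance.

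\begin{Lemma}\label{lem:echo}
Let $R,\Lambda\ge1$ and $\eps>0$. Let $w:\R\to[-1,1]$ be Lipschitz, vanish outside $[0,R]$ and satisfy $\int(|w|+|w'|)\le\Lambda$. Then the kernel
\[
g_N(x)=\phi+\eps\,w(2Nx)\,\phi(\cdot-2Nx)
\]
satisfies
\[
\sup_x\norm{g_N(x)-\phi}_2\le\eps,\qquad\norm{g_N-\phi}_{V^p(L^2_\alpha)}\le C\eps R^\alpha\Lambda^{1/p},\qquad E_N=\frac{\Sigma_L\eps}{2\pi}\norm{\F[w(|\cdot|)]}_q.
\]
Moreover, $\sup_x\norm{A_N(x)-\widehat\phi}_{X_q}\le C\eps$ and $\norm{A_N-\widehat\phi}_{V^p(X_q)}\le C\eps\Lambda^{1/p}$.
\end{Lemma}

\begin{proof}
The first bound is clear. In $L^2_\alpha$, the path $s\mapsto w(s)\phi(\cdot-s)$ is bounded by $CR^\alpha$ and its derivative by $CR^\alpha(|w|+|w'|)$. Its $V^1$-norm is therefore at most $CR^\alpha\Lambda$, and \eqref{eq:interp} gives the second bound. The same argument applies in $X_q$, where translating the kernel does not change the norm. For $s\ge0$ we have $g_N(-\frac s{2N})=\phi$, so that
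\[
\big(g_N(\tfrac s{2N})\star g_N(-\tfrac s{2N})\big)(s)=(\phi\star\phi)(s)+\eps\,w(s).
\]
Since the covariance is even in $s$, the formula for $E_N$ follows.
\end{proof}

We apply the lemma with the following choices. The values of $R$ and $\Lambda$ and the lower bounds are given up to constant factors, and the lower bounds hold for large $N$. In each row $\eps R^\alpha\Lambda^{1/p}$ is bounded, so (b) holds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c|c|c}
&w(s)&R&\Lambda&\eps&\text{lower bound for }E_N&\text{range}\\\hline
(E1)&\chi(s/N)&N&N&N^{-\alpha-1/p}&N^{1/q'-\alpha-1/p}&q\ge2\\
(E2)&\chi(s)\cos(Ns^2)&1&N&N^{-1/p}&N^{1/q-1/2-1/p}&q\le2\\
(E3)&\chi(s/N)\cos(s^2/N)&N&N&N^{-\alpha-1/p}&N^{1/2-\alpha-1/p}&q\le2\\
(E4)&\chi(s-N)&N&1&N^{-\alpha}&N^{-\alpha}&q\le2\\
(E5)&T_N(s)&1&1&1/\ell_N&1&q=1
\end{array}
\]
Here $T_N$ is the trapezoid which equals $1$ on $[1,2]$ and has support $[1-\frac1{2N},2+\frac1{2N}]$, and $\ell_N=\norm{\F[T_N(|\cdot|)]}_1<\infty$.

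To verify the lower bounds, put $W=\F[w(|\cdot|)]$. Dilating $w$ by the factor $N$ multiplies $\norm W_q$ by $N^{1/q'}$. This proves $(E1)$ and reduces $(E3)$ to the estimate of $\norm W_q$ in $(E2)$. For $(E2)$ and $(E4)$ we use
\[
\norm W_2^2\le\norm W_q^q\,\norm W_\infty^{2-q},\qquad q\le2.
\]
In both rows $\norm W_2\ge c$ for large $N$ by Plancherel's theorem. In $(E4)$ we have $\norm W_\infty\le C$, so $\norm W_q\ge c$. In $(E2)$ the phases $\pm Ns^2-\lambda s$ have second derivative $\pm2N$, and van der Corput's lemma \cite[Chapter VIII]{S1993} gives $\norm W_\infty\le CN^{-1/2}$. Thus $\norm W_q\ge cN^{1/q-1/2}$. The bound in $(E5)$ holds by the definition of $\ell_N$. Note that $\ell_N\to\infty$ by Fatou's lemma, because the Fourier transform of $\ind_{\{1\le|s|\le2\}}$ is not integrable.

One more example is needed. Let $\eta:\R\to[0,1]$ be even, smooth and compactly supported, with $\eta=0$ on $[0,\frac1{16}]$ and $\eta=1$ on $[\frac18,\frac14]$. Set
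\begin{equation}\tag{$E6$}
g_N(x)=\phi+N^{-\alpha-1/2}\,\eta(x)\,\ind_{[0,N]}.
\end{equation}
Then (b) holds for every $p$, and $\sup_x\norm{g_N(x)-\phi}_2\le N^{-\alpha}$. The function
\[
G(s)=\big(g_N(\tfrac s{2N})\star g_N(-\tfrac s{2N})\big)(s)-(\phi\star\phi)(s)
\]
is even, non-negative and supported in $[-N,N]$. For $N\ge2$ and $s\in[\frac N4,\frac N2]$ it is at least $N^{-\alpha-1/2}\norm\phi_1+\frac12N^{-2\alpha}$. Since $\widehat G(\lambda)\ge\cos(1)\int G$ for $|\lambda|\le1/N$, we obtain for every $q$
\begin{equation}\label{eq:E6}
E_N\ge c\,\big(N^{1/q'-1/2-\alpha}+N^{1/q'-2\alpha}\big).
\end{equation}
All six kernels are causal, compactly supported and continuous in time.

\begin{proof}[Proof of Theorem \ref{thm:main} for non-admissible triples]
For $q=1$ we use $(E5)$. Let $q>1$. Condition (b) becomes stronger if $\alpha$ is increased or $p$ is decreased.

If $(C1)$ fails, increase $\alpha$ to $\frac1{2q'}>0$ and use $(E6)$. If $(C2)$ fails, increase $\alpha$ until $\alpha+\frac1p=\max\{\frac12,\frac1{q'}\}$ and use $(E1)$ or $(E3)$, according to the value of $q$. If $(C3)$ fails, decrease $p$ until $\frac1p=\frac1q-\frac12>0$ and use $(E2)$.

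In each case $\liminf_NE_N>0$ and $\sup_x\norm{g_N(x)-\phi}_2\to0$. The latter implies local stationarity and (a) at every time.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Since $\alpha>0$, the examples $(E1)$, $(E3)$, $(E4)$ and $(E6)$ are locally stationary. They satisfy $g_N(x)=\phi$ for $|x|\le\frac1{16}$, so (b) implies (a$'$) for every $\gamma$. For $q\ge2$,
\[
\delta=\min\{2\alpha-\tfrac1{q'},\ \alpha+\tfrac12-\tfrac1{q'},\ \alpha+\tfrac1p-\tfrac1{q'}\},
\]
and these three exponents occur in \eqref{eq:E6} and $(E1)$. For $q\le2$,
\[
\delta=\min\{2\alpha-\tfrac1{q'},\ \alpha,\ \alpha+\tfrac1p-\tfrac12\},
\]
and these occur in \eqref{eq:E6}, $(E4)$ and $(E3)$. Finally, $g_N(x)=(1+N^{-\gamma})\phi$ satisfies (a$'$) and (b) and has $E_N\ge cN^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough} for $p\ge\min\{2,q'\}$]
We may assume $p=\min\{2,q'\}$. Take $(E1)$ or $(E3)$ with $\alpha=0$. The assumptions hold by the last part of Lemma \ref{lem:echo}, and $\liminf_NE_N>0$.
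\end{proof}

\begin{Remark}
Away from the boundary of the admissible region, the failure does not rely on kernels that depend on $N$. Let $q>1$ and suppose that $\alpha<\frac1{2q'}$, or $\alpha+\frac1p<\max\{\frac12,\frac1{q'}\}$, or $\frac1p<\frac1q-\frac12$. Let $\mathcal E$ be the Banach space of continuous causal paths in $V^p(L^2_\alpha)$. One of the examples above is then a bounded sequence in $\mathcal E$ with $\norm{Q_N(g_N)}_q\to\infty$. The sets
\[
\{a\in\mathcal E:\norm{Q_N(a)}_q\le k\text{ for all }N\ge k\},\qquad k\in\N,
\]
are closed, since balls of $L^q$ are closed under distributional limits. They have empty interior, since $2Q_N(b)=Q_N(a+b)+Q_N(a-b)-2Q_N(a)$ and $Q_N$ is homogeneous of degree two. By Baire's theorem some $g\in\mathcal E$ lies in none of them. The sequence with $g_N=g$ for all $N$ satisfies (a) and (b), but $\limsup_N\norm{f_N(0,\cdot)}_q=\infty$.
\end{Remark}

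\section{Two classes of locally stationary processes}\label{sec5}

\subsection{Time-varying state space processes}

Let $\vartheta=(\mathsf A,\mathsf B,\mathsf C):\R\to\R^{n\times n}\times\R^n\times\R^n$ be continuous, with $\mathsf B$ and $\mathsf C$ bounded. Let $\Psi_{N,x}(s,s_0)$ be the transition matrix of the linear differential equation with coefficient $s\mapsto\mathsf A(x+s/N)$. We assume uniform exponential stability, that is, $\norm{\Psi_{N,x}(s,s_0)}\le Ce^{-c(s-s_0)}$ for all $s\ge s_0$, $N$ and $x$. The state space processes of \cite[Section 4.3]{BSS} have the causal kernels
\[
g_N(x)(u)=\mathsf B(x)^\top\Psi_{N,x}(0,-u)\,\mathsf C(x-\tfrac uN),\qquad g(x)(u)=\mathsf B(x)^\top e^{u\mathsf A(x)}\mathsf C(x),\qquad u\ge0.
\]
Mean square convergence of their spectra is shown in \cite[Corollary 5.5]{BSS}.

\begin{Corollary}
Under these assumptions the following holds for every $t\in\R$.
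\begin{enumerate}[label={(\roman*)}]
\item For $2\le q\le\infty$ we have $\norm{f_N(t,\cdot)-f(t,\cdot)}_q\to0$. If $\vartheta$ is H\"older continuous on $\R$ of order $\gamma\in(0,1]$, the error is $O(N^{-\gamma})$.
\item If $\vartheta$ has finite $p$-variation on $\R$ for some $p\in[2,\infty)$, convergence holds whenever $\frac1q<\frac12+\frac1p$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Letting $N\to\infty$ in the stability bound gives $\norm{e^{u\mathsf A(x)}}\le Ce^{-cu}$. All kernels are thus bounded by $Ce^{-cu}$. Hence $g$ is continuous in $L^2$, and (b) holds with $\alpha=3$ and $p=\infty$. Transition matrices $\Psi_1,\Psi_2$ with coefficients $M_1,M_2$ satisfy
\begin{equation}\label{eq:duhamel}
\Psi_1(0,-u)-\Psi_2(0,-u)=\int_{-u}^0\Psi_1(0,v)\big(M_1(v)-M_2(v)\big)\Psi_2(v,-u)\,dv.
\end{equation}
It follows that
\[
|g_N(x)(u)-g(t)(u)|\le Ce^{-cu}(1+u)\sup_{0\le v\le u}\norm{\vartheta(x-\tfrac vN)-\vartheta(t)},
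\]
and dominated convergence gives (a). In the H\"older case the supremum is at most $Ch^\gamma(1+u)^\gamma$ for $|x-t|\le h$ and $h\ge1/N$, which gives (a$'$) with $p=\infty$. For $q\ge2$ the triple $(3,\infty,q)$ is admissible with $\delta\ge2$, so (i) follows from Theorems \ref{thm:main} and \ref{thm:rate}.

For (ii), put $\Delta(v)=\norm{\vartheta(x-\frac vN)-\vartheta(\tilde x-\frac vN)}$. By \eqref{eq:duhamel},
\[
|g_N(x)(u)-g_N(\tilde x)(u)|\le Ce^{-cu}\Big(\Delta(0)+\Delta(u)+\int_0^u\Delta(v)\,dv\Big).
\]
By Minkowski's inequality, $x\mapsto g_N(x)(u)$ has $p$-variation at most $Ce^{-cu}(2+u)V_p(\vartheta)$. Since $p\ge2$, a second application of Minkowski's inequality bounds the $p$-variation of $g_N$ in $L^2_3$, uniformly in $N$. The triple $(3,p,q)$ is admissible in the stated range.
\end{proof}

\subsection{Fractionally integrated CAR(1) processes}

The stationary fractionally integrated CAR(1) process \cite{BM2005} with parameters $d\in(0,\frac12)$ and $\beta>0$ has the causal kernel
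\[
k_{d,\beta}(u)=\frac1{\Gamma(d)}\int_0^uv^{d-1}e^{-\beta(u-v)}\,dv,\qquad u\ge0.
\]
We let the parameters vary in time and set $g_N(x)=g(x)=k_{d(x),\beta(x)}$. The spectral density
\[
f(t,\lambda)=\frac{\Sigma_L}{2\pi}\,\frac{|\lambda|^{-2d(t)}}{\beta(t)^2+\lambda^2}
\]
has a pole, so Theorem \ref{thm:BSS} does not apply. It belongs to $L^q$, $q\ge1$, if and only if $q<\frac1{2d(t)}$.

\begin{Corollary}
Suppose that $(d,\beta)$ is continuous, has finite $2$-variation on $\R$ and takes values in a compact subset of $(0,\frac12)\times(0,\infty)$. Let $d^*=\sup_xd(x)$ and $1<q<\frac1{2d^*}$. Then $f_N(t,\cdot)\to f(t,\cdot)$ in $L^q$ for every $t$. If $(d,\beta)$ is also H\"older continuous of order $\frac12$, the error is $O(N^{-\rho})$ for every $\rho<\min\{\frac1q-2d^*,\frac12-d^*\}$.
\end{Corollary}

\begin{proof}
Choose a compact rectangle in $(0,d^*]\times(0,\infty)$ which contains all parameter values. Differentiating under the integral sign and splitting the integral at $u/2$ gives, uniformly on this rectangle,
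\[
|k_{d,\beta}(u)|+|\partial_dk_{d,\beta}(u)|+|\partial_\beta k_{d,\beta}(u)|\le C(1+u)^{d^*-1}\log(2+u).
\]
Hence $(d,\beta)\mapsto k_{d,\beta}$ is a bounded Lipschitz map into $L^2_\alpha$ for $0\le\alpha<\frac12-d^*$. The sequence is therefore locally stationary and satisfies (a) and (b) with $p=2$. The assumption on $q$ allows us to choose $\alpha\in(\frac1{2q'},\frac12-d^*)$, and $(\alpha,2,q)$ is admissible by Remark \ref{rem:cases} (iii). So Theorem \ref{thm:main} applies.

In the H\"older case, the $2$-variation of $(d,\beta)$ on $[t-h,t+h]$ is at most $Ch^{1/2}$, which gives (a$'$) with $\gamma=\frac12$. As $\alpha\uparrow\frac12-d^*$, the number $\delta(\alpha,2,q)$ tends to $\min\{\frac1q-2d^*,\frac12-d^*\}<\frac12$, and Theorem \ref{thm:rate} yields the rate.
\end{proof}

\end{document}
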